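# The Widest Tube Around a Knotted Path on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closest-point path following on $\mathsf{SO}(3)$ is certified inside a tube around the path, whose radius can be as large as $\pi$. This paper determines how large the radius can be when the path is knotted. If a closed embedded $C^{1,1}$ path neither bounds a disc nor is isotopic to a full turn about a fixed axis, then its tubular radius, measured in rotation angle, is at most $\pi/3$. Equality holds for a twist-free coning motion that closes after three laps, and for an infinite-dimensional family of its deformations. The method also applies to closed curves of unit quaternions: every nontrivial $C^{1,1}$ knot in the unit three-sphere has thickness at most $\pi/5$, and only trefoils attain this value. This improves Kusner's bound $\pi/4$ in the case of knots and confirms the optimality of a trefoil proposed by Gerlach.

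## I. Introduction

An attitude path-following controller steers a rigid body toward a curve of orientations and leaves the timing along the curve free. Akhtar [1] constructs such a controller for every smooth embedded closed curve in $\mathsf{SO}(3)$. It uses the closest point of the curve, and its stability certificate is limited by the radius $\delta_{\rm tub}$ of a tubular neighborhood. For a general path, [1] shows that this radius is positive. For a fiber of $\mathsf{SO}(3)\to\mathbb S^2$, it equals $\pi$.

This raises a design question. One can enlarge the tube by reshaping the path, but reshaping does not change the knot type. How wide can the tube around a knotted path be, and which motions achieve that width?

The closest earlier work concerns thick knots in the unit sphere $\mathbb S^3$. Kusner [2] proved that a nontrivial knot or link has thickness at most $\pi/4$, with equality for the Hopf link. This is the best previous bound we know, and it corresponds to a rotation angle of $\pi/2$. Gerlach [3] proved that thickest representatives exist and proposed an explicit torus trefoil as a candidate.

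We use essential secants, which originate in the work of Pannwitz and Kuperberg [4], [5] and were applied to thickness in $\mathbb R^3$ by Denne, Diao and Sullivan [6]. Lemma 2(b), Proposition 3 and Lemma 4 below are spherical counterparts of [6, Lem. 3.1], [5, Thm. 1.6] and [6, Thm. 7.1]. The quadrisecant theorems of those papers do not extend to $\mathsf{SO}(3)\cong\mathbb{RP}^3$, where some knots have no quadrisecant [7]. Our sharp constants come instead from comparing two lengths. On a knot of thickness $r$, a chord must reach length $4r$ before it can become essential. Chords of length near $\pi$, however, all end on a single arc near the antipode of their starting point.

The paper makes three contributions.

1. We bound the tubular radius of every knotted attitude path by $\pi/3$ and give a necessary condition for equality; see Theorem 7.
2. We bound the thickness of every nontrivial knot in $\mathbb S^3$ by $\pi/5$ and show that equality forces a trefoil; see Theorem 8.
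3. We show that both bounds are attained by infinite-dimensional families of twist-free motions; see Proposition 9.

## II. Geometric and Topological Preliminaries

All curves are compact, embedded and of class $C^{1,1}$. We give $Q=\mathsf{SO}(3)$ the metric of [1], in which distance is rotation angle. The quaternion covering $\Pi:\mathbb S^3\to Q$ doubles lengths. It maps great circles onto the *fibers* $\{R:Rb=b'\}$, where $b,b'\in\mathbb S^2$. On $\mathbb S^3$ we write $d(x,y)=\arccos\langle x,y\rangle$, and $B(x,\rho)$ and $\bar B(x,\rho)$ denote open and closed balls.

The *thickness* $\operatorname{thi}(\Gamma)$ of a closed one-manifold $\Gamma\subset\mathbb S^3$ is its normal injectivity radius. By [8, Thm. 1], it is the largest $r$ such that
$$
B(x\cos r+\nu\sin r,\ r)\cap\Gamma=\emptyset \tag{1}
$$
for every $x\in\Gamma$ and every unit normal $\nu$ at $x$. For smooth $\Gamma$, the same theorem gives
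$$
\operatorname{thi}(\Gamma)=\min\{\operatorname{arccot}\kappa_{\max},\ \ell/2\}. \tag{2}
$$
Here $\kappa_{\max}$ is the largest geodesic curvature, and $\ell$ is the least positive length of a geodesic orthogonal to $\Gamma$ at both ends.

A *longitude* of a curve is a simple closed curve on the boundary of a thin tube that runs once along the curve, with any framing. We use three classical results.

- **(T1)** A curve with a longitude that is null-homotopic in its complement bounds an embedded disc. The group of a nontrivial knot in $\mathbb S^3$ is nonabelian and torsion-free [9].
- **(T2)** A nontrivial knot in $\mathbb S^3$ whose group has nontrivial center is a torus knot [10]. Its group is then $\langle a,b\mid a^p=b^q\rangle$, with $p,q\ge2$ coprime.
- **(T3)** A lens space, in particular $\mathbb{RP}^3$, has a unique Heegaard torus up to isotopy [11].

**Informal Problem Statement:** Among knotted closed attitude paths, find the widest tube in which every attitude has a unique closest point on the path.

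## III. Attitude Paths and Their Tubular Radius

The *tubular radius* $\delta(\mathcal C)$ of a closed path $\mathcal C\subset Q$ is its normal injectivity radius. For smooth $\mathcal C$, it is the largest admissible $\delta_{\rm tub}$ in [1, Lem. 1]. The characterization by tangent balls also holds in $Q$ [8], so
$$
\delta(\mathcal C)=2\operatorname{thi}(\Pi^{-1}\mathcal C).
$$

**Definition 1 (Knotted path).** A closed path in $Q$ is *knotted* if it neither bounds an embedded disc nor is isotopic to a fiber.

**Lemma 1 (Lift of a knotted path).** *Let $\mathcal C$ be knotted and $\Gamma=\Pi^{-1}\mathcal C$. If $\mathcal C$ is contractible, then $\Gamma$ has two components $K$ and $-K$, and no longitude of $K$ is null-homotopic in $\mathbb S^3\setminus\Gamma$. Otherwise $\Gamma$ is a nontrivial knot.*

*Proof.* In the first case, a null-homotopy would project to $Q\setminus\mathcal C$, and $\mathcal C$ would bound a disc by (T1).

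In the second case $\Gamma$ is connected. Suppose it is trivial. The exterior of $\mathcal C$ is then doubly covered by a solid torus. It is therefore irreducible with compressible boundary, so it is a solid torus. Thus $\mathcal C$ is a core of a genus-one Heegaard splitting of $Q$. By (T3), it is isotopic to one of the fibers $\{R:Re_3=\pm e_3\}$, a contradiction. ∎

Call $y\in\Gamma$ *critical* for $z\in\mathbb S^3$ if $\langle z,T(y)\rangle=0$, where $T$ is the unit tangent. Every local extremum of $d(z,\cdot)$ on $\Gamma$ is critical.

**Lemma 2 (Intersections with balls).** *Let $0<r<\pi/2$ and $r\le\operatorname{thi}(\Gamma)$.*

*(a) If $y$ is critical for $z$ and $d(y,z)\le r$, then $y$ is a closest point of $\Gamma$ to $z$. If $d(y,z)<r$, it is the only one.*

*(b) For $x\in\Gamma$, no point of $\Gamma\cap B(x,2r)$ other than $x$ is critical for $x$, and this set is a single open arc. In particular, distinct components of $\Gamma$ are at least $2r$ apart.*

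*(c) For every $z$, the set $\Gamma\cap B(z,r)$ is connected or empty. If $\Gamma\cap\bar B(z,r)$ is disconnected, it consists of two diametrically opposite points of that ball.*

*Proof.* (a) The ball $B(z,d(y,z))$ lies in one of the balls (1) tangent at $y$. If $d(y,z)<r$, so does its closure, apart from $y$.

(b) If $y\ne x$ were critical for $x$ with $d(x,y)<2r$, their midpoint would contradict (a). Each component of $\Gamma\cap B(x,2r)$ contains a minimum of $d(x,\cdot)$, so it contains $x$. It is not a full circle, since a maximum would also be critical.

(c) Let $\rho<r$. On each component of $\Gamma\cap\bar B(z,\rho)$, a point nearest to $z$ is critical. By (a), there is at most one component. Taking the union over $\rho<r$ proves the first claim.

Now let $y_1,y_2\in\Gamma\cap\bar B(z,r)$ with $d(y_1,y_2)<2r$. Moving $z$ slightly toward their midpoint gives points $z'\to z$ with $y_1,y_2\in B(z',r)$. By the first claim, one of the two arcs of $\Gamma$ joining them lies in $B(z',r)$. In the limit, one of these arcs lies in $\bar B(z,r)$. Points in different components are therefore diametrically opposite, which leaves only two points. ∎

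### A. Problem Statement

**Problem 1 (Widest knotted tube).**

- **P1.1** Maximize $\delta(\mathcal C)$ over knotted paths $\mathcal C\subset Q$.
- **P1.2** Maximize $\operatorname{thi}(\Gamma)$ over nontrivial knots $\Gamma\subset\mathbb S^3$.
- **P1.3** Decide whether the maximizers are unique up to isometry.

Problem P1.2 is the corresponding question for a controller that stores a continuous quaternion and measures its distance to a closed quaternion path.

## IV. Essential Chords

In this section $0<r<\pi/4$ and $r\le\operatorname{thi}(\Gamma)$, so balls of radius $2r$ are convex. Put
$$
X=\mathbb S^3\setminus\Gamma,\qquad h(z)=d(z,\Gamma),\qquad U=\{0<h<r\},\qquad W_x=\bar B(x,2r)\setminus\Gamma .
$$

Let $K$ be a component of $\Gamma$. By Lemma 2(b), the sphere of radius $\rho\in(0,2r)$ about $x\in K$ meets $\Gamma$ transversally in two points, which depend continuously on $(x,\rho)$. These twice-punctured spheres form a fiber bundle over $K\times(0,2r)$, and such a bundle is a product in the interval direction. This has two consequences.

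- **(L1)** The inclusion $B(x,r)\setminus\Gamma\subset B(x,2r)\setminus\Gamma$ is a homotopy equivalence. The fundamental group of either set is generated by a meridian.
- **(L2)** The space of pairs $(x,z)$ with $x\in K$ and $z\in B(x,2r)\setminus\Gamma$ can be deformed into its subset $d(x,z)<r$. The deformation fixes $x$ and is stationary where $d(x,z)\le r/2$.

**Proposition 3 (Contracting a longitude).** *Let $x\in K$. Suppose that every $y\in K$ satisfies $d(x,y)\le4r$, and that the midpoint of $x$ and $y$ is not in $\Gamma$ when equality holds. Then some longitude of $K$ is null-homotopic in $X$.*

*Proof.* Parametrize $K$ by a loop $\gamma$ with $\gamma(0)=x$. The midpoint of $x$ and $\gamma(t)$ lies in both $\bar B(x,2r)$ and $\bar B(\gamma(t),2r)$. It can meet $\Gamma$ only when it is interior to both balls. A small perturbation near those times gives a loop
$$
z(t)\in W_x\cap W_{\gamma(t)},\qquad d(x,z(0))<r/2 .
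$$
We compute its class in $\pi_1(X,z(0))$ in two ways, keeping the base point fixed.

Pushing $z(t)$ slightly toward $x$ puts the loop in $B(x,2r)\setminus\Gamma$. By (L1), its class is a power $\mu^j$ of the meridian.

Alternatively, push $z(t)$ slightly toward $\gamma(t)$ and apply (L2). This gives a loop $z'(t)\in B(\gamma(t),r)\setminus\Gamma$. It lies in $U$ and runs once along $K$, so its class is a longitude $\lambda$.

The longitude $\lambda\mu^{-j}$ is therefore null-homotopic. ∎

For the rest of this section, $\Gamma$ is connected. Let $\widetilde X\to X$ be the universal cover and $G$ its deck group. A *lifted tube* is a component of the preimage of $U$. The group $G$ permutes the lifted tubes transitively. Each stabilizer is an image of $\pi_1(U)\cong\mathbb Z^2$, so it is abelian and contains a meridian. By (T1), a nontrivial knot has more than one lifted tube.

Let $x\in\Gamma$ and $z\in W_x$, and let $\tilde z$ be a lift of $z$. Choose a path from $z$ to $B(x,r)\setminus\Gamma$ that lies in $B(x,2r)\setminus\Gamma$ after its initial point. Its lift from $\tilde z$ ends in a lifted tube, which we call $c(x,\tilde z)$. By (L1) and the convexity of the ball, this tube does not depend on the path.

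The map $c$ is $G$-equivariant. It is also locally constant in $(x,\tilde z)$. To see this, fix $w\in B(x,2r)$ in a small ball about $z$ that misses $\Gamma$, and fix a path from $w$ as above. For nearby $(x',z')$ with $z'\in W_{x'}$, use the segment from $z'$ to $w$ followed by the same path.

**Definition 2 (Essential and blocked pairs).** Let $D=\{(x,y)\in\Gamma^2:d(x,y)\le4r\}$. A pair in $D$ is *clear* if $d(x,y)<4r$ or its midpoint is not in $\Gamma$. The *label* of a clear pair is the $G$-orbit of
$$
\big(c(x,\tilde z),\,c(y,\tilde z)\big),\qquad z\in W_x\cap W_y .
$$
A clear pair is *essential* if these two tubes differ, and *inessential* otherwise. A pair in $D$ that is not clear has length $4r$ and midpoint $m\in\Gamma$. It is *blocked* if both $(x,m)$ and $(m,y)$ are essential.

For a clear pair, $W_x\cap W_y$ is a single point or a three-dimensional convex body with a curve removed. It is thus connected, and the label does not depend on $z$. Clear pairs form an open subset of $D$, on which the label is locally constant.

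The pair $(x,x)$ is inessential. By Lemma 2(b), every essential pair therefore has length at least $2r$. An essential pair of length exactly $2r$ is then a local minimum of $d$ on $\Gamma^2$. In particular, *the segment of a blocked pair is orthogonal to $\Gamma$ at both ends and at its midpoint.*

**Lemma 4 (Becoming essential).** *A connected subset of $D$ that contains an essential pair and an inessential pair contains a blocked pair.*

*Proof.* Put $e=1$ on essential pairs and $e=0$ on inessential pairs. For a pair that is neither clear nor blocked, with midpoint $m$, put $e(x,y)=e(x,m)+e(m,y)$. It suffices to show that $e$ is constant near each such pair. Let $(x',y')\in D$ be close to it.

If $(x',y')$ is not clear, its two halves have the same labels as those of $(x,y)$. Hence it is not blocked, and $e(x',y')=e(x,y)$.

If $(x',y')$ is clear, choose $z\in W_{x'}\cap W_{y'}$ close to its midpoint. Then $z\in W_m$. Since $(x,y)$ is not blocked, $c(m,\tilde z)$ equals at least one of $c(x',\tilde z)$ and $c(y',\tilde z)$. Hence $e(x',y')=e(x',m)+e(m,y')=e(x,y)$. ∎

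The next proposition supplies essential pairs.

**Proposition 5 (Bottleneck chord).** *Consider a $G$-invariant equivalence relation on the lifted tubes with more than one class. Then $d$ has a local minimum $(x,y)\in\Gamma^2$, with $0<d(x,y)<\pi$, whose open segment lies in $X$ and lifts to a path joining inequivalent tubes.*

*Proof.* Say that $\tilde z\in\widetilde X$ *sees* a lifted tube if some shortest segment from $z$ to $\Gamma$, lifted from $\tilde z$, ends in that tube. A point of a lifted tube sees only that tube. Limits of shortest segments are shortest segments, and nearby segments lift to paths ending in the same tube. Thus every tube seen from a point sufficiently near $\tilde z$ is also seen from $\tilde z$.

Let $Y\subset X$ be the set of points whose lifts see two inequivalent tubes. It is closed in $X$ and misses $U$, so it is compact. Away from the preimage of $Y$, the equivalence class seen is locally constant. Every path in $X$ whose lift joins inequivalent tubes must therefore meet $Y$. In particular, $Y\neq\emptyset$.

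Choose $z\in Y$ minimizing $h$, and put $\rho=h(z)\in(0,\pi)$. Let $x,y\in\Gamma$ be closest points to $z$ that lead to inequivalent tubes. We claim that
$$
\max\{d(x',w),\,d(w,y')\}\ge\rho \tag{3}
$$
for all $(x',w,y')\in\Gamma\times\mathbb S^3\times\Gamma$ near $(x,z,y)$. Indeed, remove a length $r/2$ from each end of the broken geodesic $x'wy'$. What remains is a small perturbation of the corresponding compact part of $xzy$. It lies in $X$ and its lift joins inequivalent tubes, so it meets $Y$. Along it, $h$ is at most the left side of (3). This proves the claim.

The directions from $z$ to $x$ and to $y$ are opposite, since otherwise moving $z$ along their bisector would violate (3). Hence $T(y)$ is orthogonal to $x$, $y$ and $z$. For small $\epsilon>0$, the point $w=z\cos\epsilon+T(y)\sin\epsilon$ satisfies
$$
\langle w,x\rangle=\langle w,y\rangle=\cos\rho\cos\epsilon .
$$
If $\rho>\pi/2$, this violates (3). If $\rho=\pi/2$, then $\langle w,x\rangle=0$, and $\langle w,y'\rangle>0$ for $y'$ slightly ahead of $y$. A further small motion of $w$ toward $x$ again violates (3).

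Thus $\rho<\pi/2$ and $z$ is the midpoint of $x$ and $y$. Applying (3) to the midpoint of $x'$ and $y'$ gives $d(x',y')\ge2\rho=d(x,y)$. ∎

## V. Sharp Bounds on the Tubular Radius

We first treat connected curves in $\mathbb S^3$, with or without antipodal symmetry.

**Proposition 6 (A blocked pair at every point).** *Let $\Gamma$ be a nontrivial knot. Suppose that $N=5$, or that $N=6$ and $\Gamma=-\Gamma$. Put $r=\pi/N$ and assume $\operatorname{thi}(\Gamma)\ge r$. Then every local minimum of $d$ on $\Gamma^2$ lies in $D$, and for every $x\in\Gamma$ there is a blocked pair $(x,y)$. Moreover, $\operatorname{thi}(\Gamma)=r$.*

*Proof.* Since $\pi-4r=(N-4)r$,
$$
\{y\in\Gamma:d(x,y)>4r\}=\Gamma\cap B\big(-x,(N-4)r\big).
$$
Apply Lemma 2(a,c) if $N=5$, and Lemma 2(b) at $-x\in\Gamma$ if $N=6$. In both cases this set is connected or empty, and its only possible critical point is the unique point farthest from $x$. It therefore contains no local minimum of $d(x,\cdot)$, which proves the first claim. Also, its complement
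$$
I_x=\{y\in\Gamma:d(x,y)\le4r\}
$$
is connected.

Let $O$ be the set of $x$ for which some pair $(x,y)$ is essential. Apply Proposition 5 to the relation of equality. The resulting pair lies in $D$, is clear, and is essential. Hence $O\ne\emptyset$.

If $x\in O$, Lemma 4 applied to $\{x\}\times I_x$ gives a blocked pair $(x,y)$. Its first half $(x,m)$ is essential and has length $2r$. Labels are defined and locally constant near all pairs of length $2r$. So $O$ is open, and by compactness it is closed. Thus $O=\Gamma$.

Finally, $m$ is critical for $x$ at distance $2r$. If $\operatorname{thi}(\Gamma)>r$, this would contradict Lemma 2(b) for a slightly larger radius. ∎

**Theorem 7 (Knotted attitude paths).** *Every knotted closed $C^{1,1}$ path $\mathcal C\subset\mathsf{SO}(3)$ satisfies*
$$
\delta(\mathcal C)\le\pi/3 .
$$
*If equality holds, every point of $\mathcal C$ is one of three equally spaced points at which some fiber meets $\mathcal C$ orthogonally.*

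*Proof.* Let $\Gamma=\Pi^{-1}\mathcal C$ and $r=\pi/6$, and assume $\operatorname{thi}(\Gamma)\ge r$. We claim that each $x\in\Gamma$ starts a segment of length $4r$ that meets $\Gamma$ orthogonally at both ends and at its midpoint. Lemma 2(b) then gives $\operatorname{thi}(\Gamma)=r$, and the great circle through the segment projects to the required fiber.

If $\mathcal C$ is not contractible, the claim follows from Lemma 1 and Proposition 6.

Otherwise write $\Gamma=K\cup(-K)$ with $x\in K$. Since $-x\in-K$, Lemma 2(b) gives
$$
d(x,y)=\pi-d(-x,y)\le\pi-2r=4r\qquad\text{for all }y\in K.
$$
By Lemma 1 and Proposition 3, some $y\in K$ has $d(x,y)=4r$ and midpoint $m\in\Gamma$. The pair $(y,-x)$ realizes the least distance between the two components. The great circle through it is therefore orthogonal to $\Gamma$ at $y$ and $-x$, and hence at $x$. By Lemma 2(a), $x$ is a closest point to the midpoint of $x$ and $m$. The point $m$ is equally close, so the circle is orthogonal to $\Gamma$ at $m$ as well. ∎

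**Theorem 8 (Knotted quaternion paths).** *Every nontrivial $C^{1,1}$ knot $\Gamma\subset\mathbb S^3$ satisfies*
$$
\operatorname{thi}(\Gamma)\le\pi/5 .
$$
*If equality holds, then $\Gamma$ is a trefoil, and every point of $\Gamma$ is one of five equally spaced points at which some great circle meets $\Gamma$ orthogonally.*

*Proof.* The inequality follows from Proposition 6. Assume equality and put $r=\pi/5$.

*The five points.* Fix $x$ and a blocked pair $(x,y)$ with midpoint $m$. The point $y$ is critical for $-x$ at distance $r$. By Lemma 2(a), $\Gamma$ misses $B(-x,r)$, so $I_x=\Gamma$. By Lemma 4, the two arcs of $\Gamma$ from $x$ to $m$ contain points $y_1$ and $y_2$, respectively, with $(x,y_i)$ blocked. Let $m_1,m_2$ be the midpoints of these pairs.

The set $Z=\Gamma\cap\bar B(-x,r)$ contains $y_1$ and $y_2$ but neither $x$ nor $m$, so it is disconnected. By Lemma 2(c), $Z=\{y_1,y_2\}$, and these points are diametrically opposite about $-x$. Thus $x,m_1,y_1,y_2,m_2$ lie on one great circle at spacing $2\pi/5$, and all five intersections are orthogonal.

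*A graph on the lifted tubes.* The set $\Gamma\setminus Z$ consists of two open arcs. Points of the arc containing $m$ form essential pairs with $x$, and points of the other arc form inessential pairs. The essential pairs therefore form an open subset of $\Gamma^2$ with a nonempty connected slice over every $x$. This subset is connected, so it carries a single label.

Join two lifted tubes by an edge if they represent this label. The relation is symmetric, because reversing an essential pair gives an essential pair. The resulting graph has three properties.

- $G$ acts transitively on ordered edges, by construction.
- The graph is connected. Otherwise Proposition 5, applied to its components, and Proposition 6 would give an edge between two components.
- The graph contains a triangle. Take $y'$ near $y_1$ on the essential side, and $z\in W_x\cap W_{y'}$ near $m_1$. Then $c(x,\tilde z)$, $c(m_1,\tilde z)$ and $c(y',\tilde z)$ are pairwise adjacent.

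*The knot type.* Let $c_0,c_1,c_2$ be a triangle and $H$ the stabilizer of $c_0$. Choose $g\in G$ exchanging $c_0$ and $c_1$, and $\eta\in H$ with $\eta c_1=c_2$. Since the graph is connected, $H$ and $g$ generate $G$. The element $g^2$ lies in the abelian group $H$ and commutes with $g$, so it is central. It is nontrivial by (T1). By (T2), $\Gamma$ is a $(p,q)$ torus knot and $G=\langle a,b\mid a^p=b^q\rangle$.

Let $\varphi:G\to\mathbb Z$ be the abelianization, with $\varphi(a)=q$ and $\varphi(b)=p$. For an integer $j$ divisible by neither $p$ nor $q$, put $\omega=e^{2\pi ij/(pq)}$. Let $G$ act on $\mathbb C$ by
$$
a(\zeta)=\omega^q\zeta,\qquad b(\zeta)=1+\omega^p(\zeta-1).
$$
This is an isometric action with no common fixed point, and each $s\in G$ has linear part $\omega^{\varphi(s)}$. A meridian in $H$ acts as a nontrivial rotation. Since $H$ is abelian, it fixes the center $o$ of that rotation.

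The map $sc_0\mapsto s(o)$ is thus well defined, and it sends all edges to segments of one length. That length is nonzero, since otherwise the connected graph would collapse to a common fixed point. The triangle becomes equilateral, so
$$
|1-\omega^{\varphi(\eta)}|=1. \tag{4}
$$
For $j=1$ this gives $e^{2\pi i\varphi(\eta)/(pq)}=e^{\pm i\pi/3}$. The left side of (4) would then equal $\sqrt3$ for $j=2$, and $2$ for $j=3$. Each of $2$ and $3$ must therefore be divisible by $p$ or $q$. Hence $\{p,q\}=\{2,3\}$. ∎

*Remark 1 (The stability certificate).* The invariant sets of [1, Cor. 7] are the transverse-energy sublevels $\mathcal E_\perp<k_p\delta^2/2$ with $\delta<\delta_{\rm tub}$. For a knotted path, Theorem 7 confines them to $\mathcal E_\perp<k_p\pi^2/18$, and hence to attitude errors below $60^\circ$, whatever the gains. This limits the uniform tube and its certificate. It is not a bound on the basins of arbitrary controllers.

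## VI. Closed-Form Coning Examples

The extremal paths below come from the same bundle $R\mapsto Re_3$ as the fiber example of [1], but they run orthogonally to its fibers.

A motion $\dot R=R[\Omega]_\times$ is *twist-free* if $e_3^T\Omega=0$. It is determined by $R(0)$ and its pointing curve $\beta(t)=R(t)e_3$. If $\beta$ is a $2\pi$-periodic simple curve enclosing oriented area $A$, the classical holonomy formula [12] gives
$$
R(t+2\pi)=R(t)\exp(A[e_3]_\times). \tag{5}
$$
For $\theta_n=\arccos(1/n)$, consider the coning motion
$$
R_n(t)=\exp(t[e_3]_\times)\,\exp(\theta_n[e_2]_\times)\,\exp\!\big(-\tfrac tn[e_3]_\times\big).
$$
It is twist-free because $e_3^T\Omega=\cos\theta_n-1/n=0$. Its pointing curve $\beta_n$ is a circle enclosing area $2\pi(1-1/n)$, and the attitude closes after $n$ laps.

**Proposition 9 (Extremal motions).** *Let $n\in\{3,5\}$. Let $\beta$ be a smooth closed curve, sufficiently $C^2$-close to $\beta_n$, that encloses the same area. Consider a twist-free motion that makes $n$ laps over $\beta$.*

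*(a) For $n=3$, it traces a knotted path $\mathcal C$ with $\delta(\mathcal C)=\pi/3$.*

*(b) For $n=5$, its quaternion lift is a trefoil of thickness $\pi/5$.*

*Proof.* First take $\beta=\beta_n$. Put $p=(n-1)/2$, $q=(n+1)/2$ and $u=t/n$. The lift of $R_n$ is $e^{\mathbf kt/2}e^{\mathbf j\theta_n/2}e^{-\mathbf kt/(2n)}$. In suitable orthonormal coordinates on $\mathbb R^4\cong\mathbb C^2$, it is
$$
\gamma_n(u)=\Big(\sqrt{q/n}\;e^{ipu},\ \sqrt{p/n}\;e^{iqu}\Big),\qquad u\in\mathbb R/2\pi\mathbb Z .
$$
For $n=5$ this is a $(2,3)$ torus knot, the trefoil proposed in [3]. For $n=3$, the curves $\pm\gamma_3$ are disjoint parallel $(1,2)$ curves on a standard torus, with linking number $\pm2$. Hence $\mathcal C$ is embedded and contractible. It bounds no disc, since a disc would lift to two disjoint discs. It is therefore knotted.

Direct differentiation gives $|\gamma_n'|^2=pq$ and $\kappa^2=1/(pq)$. The first term of (2) thus exceeds $\pi/4$. Chords orthogonal at both ends correspond to critical points of
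$$
f(v)=\langle\gamma_n(u),\gamma_n(u+v)\rangle=\frac{q\cos pv+p\cos qv}{n},\qquad
f'(v)=-\frac{2pq}{n}\sin\frac{nv}2\cos\frac v2 .
$$
The critical points are $v_l=2\pi l/n$, with value $\cos(2\pi pl/n)$, and $v=\pi$, with value $\pm1/n$.

For $n=5$, the largest critical value below $1$ is $\cos(2\pi/5)$, which exceeds $1/5$. So $\ell=2\pi/5$. For $n=3$, the full lift contains both $\gamma_3$ and $-\gamma_3$, and the relevant cosines are $\pm1$, $\pm\frac12$ and $\pm\frac13$. So $\ell=\pi/3$. Formula (2) proves both claims for $\beta_n$.

Now perturb $\beta$. Twist-free motions over $\beta$ differ by constant right rotations, which are isometries. We may thus assume that the lift $\gamma$ is $C^2$-close to $\gamma_n$. By (5), with the quaternion sign fixed by continuity,
$$
\gamma(u+v_l)=\gamma(u)\,e^{2\pi pl\,\mathbf k/n}. \tag{6}
$$
Hence $\gamma$ closes up. Embeddedness, the knot type and the strict curvature bound persist.

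Let $F(u,v)=\langle\gamma(u),\gamma(u+v)\rangle$. Being twist-free means that $\gamma'$ is orthogonal to the plane spanned by $\gamma$ and $\gamma\mathbf k$. By (6), every point of the circle $v=v_l$ is therefore still critical for $F$, with unchanged value.

Since $n$ is odd, $f''(v_l)\ne0$. For a small perturbation, $\partial_vF$ then has no other zeros near these circles. All remaining critical points lie near $v=\pi$, where $|F|$ is close to $1/n$. Consequently $\ell$ is unchanged, and (2) gives the same thickness. ∎

A single area constraint leaves infinitely many independent deformations of $\beta_n$, while the isometry groups are finite-dimensional. Theorems 7 and 8 and Proposition 9 therefore solve Problem 1. The maxima are $\pi/3$ and $\pi/5$, and neither maximizer is unique.

## VII. Conclusions

The widest uniform tube around a knotted attitude path has radius exactly $60^\circ$. For a knotted quaternion path the value is $72^\circ$ in rotation angle, and only trefoils reach it. Both values are attained by twist-free coning motions, and they persist under small smooth changes of the pointing curve that preserve its solid angle.

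Two finer questions are not settled here. We have not classified the knot types in $\mathsf{SO}(3)$ that attain $\pi/3$. We have also not determined the best constant among noncontractible knotted paths alone, since our extremal attitude paths are contractible.
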